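\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Exact Surrogate Models for Quantized Control Systems:\\ A Cube-Root Law in the Information Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The QuaSiModO framework replaces a control system by finitely many autonomous systems, partly because autonomous dissipative dynamics is low-dimensional. We ask how much of this property survives when one switches between the systems. Consider a scalar reaction--diffusion equation on an interval whose boundary flux takes $m$ equidistant values, each held for a time $\Delta t$. We prove that the attractor of all switching sequences lies on a single Lipschitz graph over finitely many Fourier modes, so that it has a surrogate model with zero error. For unquantized inputs, no such model exists. For every dissipative nonlinearity, both the minimal model order and the Hausdorff dimension of the attractor grow like $(\log m/\Delta t)^{1/3}$. As $m\to\infty$, both are asymptotic to $(3\log m/\Delta t)^{1/3}$, uniformly in $\Delta t\le1$.
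\end{abstract}

Reduced-order modeling of dissipative partial differential equations relies on their long-term dynamics having few degrees of freedom. A control input can destroy this property. This is one of the motives for the QuaSiModO framework of Peitz and Bieker \cite{PB}, which restricts the input to a finite set $V=\{u^1,\dots,u^m\}$, holds it constant over steps of length $\Delta t$, and models each of the resulting autonomous systems separately. However, a controller switches between these systems, and the state is then in general on none of their attractors. This leads to the following question. \emph{Does quantization make an exact finite-dimensional surrogate model possible, and how many coordinates does such a model need?}

For autonomous equations, exact reduction is the subject of inertial manifold theory \cite{FST,Z}, see \cite{Ku} for recent results in one space dimension. The non-autonomous manifolds of this theory depend on time and on the forcing \cite{Z}, so they do not give one model for all inputs. Attractors under arbitrary switching were constructed in \cite{KZ}. Upper bounds for the fractal dimension of uniform attractors in terms of the set of forcings are also known \cite{CV,MCL}, but finite fractal dimension does not imply the existence of Lipschitz coordinates \cite{EKZ}.

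The closest lower bounds concern linear equations, for which the Fourier projections of the attractor are self-affine sets. For the damped heat equation with two input values, the criterion of Hare and Sidorov \cite{HS} gives a dimension of order at least $\Delta t^{-1/4}$. The theorem of Rapaport and Ren \cite{RR} gives the exact dimension of each projection, provided that $e^{-\Delta t}$ avoids certain algebraic numbers. Both results need affine maps with a common linear part.

We answer the question for nonlinear reaction--diffusion equations with boundary control, without smallness or genericity assumptions. The answer is governed by the information rate $\varrho=\log m/\Delta t$ of the input:
\begin{enumerate}
\item[(i)] An exact Lipschitz surrogate model exists whose state consists of $O(1+\varrho^{1/3})$ Fourier coefficients. The same coordinates serve for all switching sequences.
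\item[(ii)] The Hausdorff dimension of the attractor grows at least like $\varrho^{1/3}$ for \emph{every} equation in the class. Hence no other observable improves the order.
\item[(iii)] For large $m$, the two bounds have the same leading constant $3^{1/3}$.
\end{enumerate}
The constant is the one suggested by a volume count of Kaplan--Yorke type: one step produces $m$ branches and contracts $N$-dimensional volumes by roughly $e^{-\Delta tN^3/3}$. The difficulty is to control the overlaps of the branches.

The main tool is a comparison of the nonlinear equation with the heat equation whose constants do not depend on the number of modes. It combines the Karlin--McGregor formula \cite{KM} with the standard synchronous coupling of diffusions. Our use of Blaschke products follows an idea of Newman \cite{Ne}, and the rounding scheme for the lower bound is a nonlinear version of G\"unt\"urk's noise shaping \cite{G03,G08}. Section~\ref{sec:setting} states the result, Section~\ref{sec:proof} proves it, and Section~\ref{sec:burgers} treats the Burgers example of \cite{PB}.

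\section{Quantization and exact surrogate models}\label{sec:setting}

We consider the control system
\begin{equation}\label{eq:pde}
y_t=y_{xx}+F(y)\quad\text{on }(0,\pi),\qquad -y_x(t,0)=u(t)\in U=[-1,1],\qquad y_x(t,\pi)=0 .
\end{equation}
The nonlinearity $F\in C^2(\R)$ is dissipative in the sense that $F(y)\operatorname{sign}y\le-1$ for $|y|\ge R_0$, where $R_0>0$. An example is $F(y)=\lambda y-y^3$ with any $\lambda\in\R$. Solutions are mild solutions in $C[0,\pi]$, with the input entering as the source $u(t)\delta_0$. Norms $\|\cdot\|$ and dimensions refer to $L^2(0,\pi)$. We abbreviate $h=\Delta t$.

\subsection{Quantization}

Let $V=\{u^1,\dots,u^m\}$ consist of $m\ge2$ equidistant points of $U$, including $\pm1$. An input is \emph{quantized} if it has a constant value in $V$ on each interval $(ih,(i+1)h)$, $i\in\mathbb Z$. As in \cite{PB}, $\Phi_{u^j}$ is the time-$h$ map for the constant input $u^j$. The attractor of the quantized system is
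\[
\A=\{y(0): y\text{ is a bounded solution on }(-\infty,0]\text{ with a quantized input}\}.
\]
The following facts are standard, cf.\ \cite{KZ}.

\begin{lemma}\label{lem:abs}
There is $R$, depending only on $F$, such that $\mathcal B=\{y:\|y\|_\infty+\|y_x\|_\infty\le R\}$ absorbs bounded subsets of $C[0,\pi]$ uniformly in the input and contains all trajectories starting from $0$. The set $\A\subset\mathcal B$ is nonempty and compact, and $\A=\bigcup_j\Phi_{u^j}(\A)$. Moreover, $\operatorname{dist}(y(ih),\A)\to0$ as $i\to\infty$, uniformly over $y(0)\in\mathcal B$ and all quantized inputs.
\end{lemma}

\begin{proof}
For $a\ge0$, the function $R_0+(\pi-x)^2/(2\pi)+(a-t/2)_+$ is a supersolution, and its negative is a subsolution. This bounds $y$. To bound $y_x$, apply Duhamel's formula over one time unit, or from the initial state $0$. The derivative of the input term solves the heat equation with Dirichlet data $-u$ and $0$, so it is bounded by $1$. The other terms are controlled by the $O(t^{-1/2})$ gradient estimate for the Neumann heat semigroup. The remaining claims follow by a diagonal argument, since $\mathcal B$ is compact, $V$ is finite and the maps $\Phi_{u^j}$ are continuous.
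\end{proof}

\subsection{Modeling}

An \emph{exact surrogate model of order $q$} consists of an observable $f:\A\to\R^q$ and Lipschitz maps $\Phi^r_{u^j}:\R^q\to\R^q$ and $G:\R^q\to L^2$ such that
\[
f(\Phi_{u^j}(y))=\Phi^r_{u^j}(f(y)),\qquad G(f(y))=y\qquad\text{for all }y\in\A,\ j=1,\dots,m.
\]
The first identity says that the model error $E_{\mathsf{model}}$ of \cite{PB} vanishes on $\A$. By the second, every Lipschitz stage cost $P$ has the Lipschitz reduced form $P^r=P\circ G$, as the error analysis there requires. Thus, the quantized Problem (II) and the surrogate Problem (III) of \cite{PB} coincide for initial states in $\A$, on every horizon.

Let $q^*$ be the least order of an exact model. Since $\A\subset G(\R^{q})$, we have $\dim_H\A\le q^*$. We will use the linear observables
\[
f_N(y)=\Big(\int_0^\pi y(x)\cos(kx)\,dx\Big)_{0\le k<N}.
\]

\begin{theorem}\label{thm:main}
For all $m\ge2$ and $h>0$, system \eqref{eq:pde} has an exact surrogate model. There is a constant $C$, depending only on $F$, such that
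\[
C^{-1}\varrho^{1/3}\le\dim_H\A\le q^*\le C\varrho^{1/3}\qquad\text{whenever }\varrho=\frac{\log m}{h}\ge C.
\]
If $m\to\infty$ and $\varrho\to\infty$ in any manner, then both $\dim_H\A$ and $q^*$ equal $(1+o(1))(3\varrho)^{1/3}$. The upper bounds are attained with observables of the form $f_q$.
\end{theorem}

\begin{remark}\label{rem:cont}
If $V$ is replaced by $U$, the attractor contains the quantized attractors for all $m$. It therefore has infinite Hausdorff dimension and admits no exact surrogate model, for any $h>0$.
\end{remark}

\section{Dimension guarantees}\label{sec:proof}

The difference $w=y-\tilde y$ of two solutions in $\mathcal B$ solves
\begin{equation}\label{eq:diff}
w_t=w_{xx}+c(t,x)w+(u-\tilde u)\delta_0,\qquad c=\int_0^1F'(\tilde y+\vartheta w)\,d\vartheta,
\end{equation}
with Neumann conditions. Here $|c|\le L$ and $|c_x|\le L$, where $L$ depends only on $F$. These two bounds are all that we use about $c$. We denote the propagator of the homogeneous equation by $S_c(t,s)$.

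\subsection{Similarity of determinants}

Let $S_c^{(r)}(t,s)$ be the $r$-th exterior power of $S_c(t,s)$. It acts on antisymmetric functions of $r$ variables, which we identify with functions on the chamber $\{0\le x_1<\dots<x_r\le\pi\}$. Let $X_1,\dots,X_r$ be independent reflected Brownian motions on $[0,\pi]$ with generator $\partial_x^2$. In the Feynman--Kac formula for an antisymmetric function $\psi$, the colliding paths cancel by the exchange argument of \cite{KM}. Hence
\begin{equation}\label{eq:FK}
S_c^{(r)}(t,s)\psi(x)=\mathbb E_x\Big[e^{\int_0^{t-s}\sum_ic(t-v,X_i(v))\,dv}\,\psi(X(t-s));\ \text{no collision}\Big].
\end{equation}
In particular, the kernels, which are continuous for $t>s$, satisfy on the chamber
\begin{equation}\label{eq:sandwich}
0\le e^{-rL(t-s)}S_0^{(r)}(t,s)\le S_c^{(r)}(t,s)\le e^{rL(t-s)}S_0^{(r)}(t,s).
\end{equation}
For $c=0$, the ground state and its eigenvalue are
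\[
\Psi_r(x)=\big|\det[\cos(kx_j)]_{0\le k<r,\,1\le j\le r}\big|
=\text{const}\cdot\prod_{i<j}\sin\frac{x_i+x_j}2\,\sin\frac{x_j-x_i}2,\qquad \Sigma_r=\sum_{k<r}k^2 .
\]
The energy estimate therefore gives
\begin{equation}\label{eq:norm}
\|S_c^{(r)}(t,s)\|\le e^{-(\Sigma_r-rL)(t-s)}.
\end{equation}
The comparison \eqref{eq:sandwich} deteriorates with both $r$ and $t-s$. The next one does not.

\begin{lemma}\label{lem:harnack}
For $r\ge2$ and $s\le t$, the function $Q=S_c^{(r)}(t,s)\Psi_r/\Psi_r$ satisfies $\sup Q\le e^{2\pi L}\inf Q$. The same holds for the adjoint propagator.
\end{lemma}

\begin{proof}
Apply the Doob transform by $\Psi_r$ to \eqref{eq:FK}. This gives
\[
Q(x)=e^{-\Sigma_r(t-s)}\,\mathbb E_x\exp\int_0^{t-s}\sum_ic(t-v,X_i(v))\,dv,
\]
where $X$ now has drift $2\nabla\log\Psi_r$, is reflected at the faces of $[0,\pi]^r$, and has no collisions. The drift is locally Lipschitz in the chamber, so $X$ is a strong solution of its reflected stochastic equation \cite{Ta}. Since $(\log\sin)''\le-1$,
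\[
\nabla^2\log\Psi_r[\xi,\xi]\le-\frac14\sum_{i<j}\big((\xi_i+\xi_j)^2+(\xi_i-\xi_j)^2\big)=-\frac{r-1}2|\xi|^2 .
\]
Drive two copies $X,X'$ with different starting points by the same Brownian motion. The chamber is convex, and reflection does not increase their distance. Thus $|X(v)-X'(v)|\le\pi\sqrt r\,e^{-(r-1)v}$. Along every pair of paths, the two exponents then differ by at most
\[
\int_0^\infty L\sqrt r\,|X(v)-X'(v)|\,dv\le\frac{\pi Lr}{r-1}\le2\pi L .
\]
Passing to the adjoint only reverses time in $c$.
\end{proof}

Fix $N\ge2$ and $0\le M<N$ with $M\ne1$, and put $n=N-M$. For an observation time $t\ge0$ and an initial time $-\tau<0$, define the vectors
\[
b(s)=f_N(S_c(t,-s)\delta_0),\qquad e_k=f_N(S_c(t,-\tau)\cos(k\,\cdot)),\quad 0\le k<M,
\]
and the determinants
\[
D(s_1,\dots,s_n)=\det\big(b(s_1),\dots,b(s_n),e_0,\dots,e_{M-1}\big),\qquad
D_0(s_1,\dots,s_n)=\det\big[e^{-k^2s_j}\big]_{M\le k<N,\,1\le j\le n}.
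\]
Real exponentials form a Chebyshev system, so $D_0\ne0$ at distinct nodes.

\begin{lemma}\label{lem:comp}
For $0<T\le\tau$, there is $\gamma\neq0$ such that, for all distinct $s_1,\dots,s_n\in(0,T)$,
\[
1\le\frac{D(s)}{\gamma D_0(s)}\le K_T:=e^{4\pi L+2LNT}.
\]
If $M=0$ and $t=0$, one can take $\gamma=e^{-LNT}$.
\end{lemma}

\begin{proof}
By antisymmetry, assume $s_1<\dots<s_n$. With $\Psi_0=1$ and a sign depending only on $M$ and $N$,
\begin{equation}\label{eq:product}
\pm D(s)=\Big\langle\Psi_N,\ S_c^{(N)}(t,-s_1)\Big[\delta_0\wedge S_c^{(N-1)}(-s_1,-s_2)\big[\cdots\delta_0\wedge S_c^{(M)}(-s_n,-\tau)\Psi_M\big]\Big]\Big\rangle,
\end{equation}
where the pairing is over the chamber. There, $\delta_0\wedge\psi=\delta_0(dx_1)\psi(x_2,x_3,\dots)$, because only $x_1$ can vanish. Hence every operation in \eqref{eq:product} preserves positivity.

Split the evolution at the times $-T$ and $0$. On $[-\tau,-T]$, Lemma~\ref{lem:harnack} replaces the evolved $\Psi_M$ by a multiple of $\Psi_M$. On $[0,t]$, its adjoint version does the same for $\Psi_N$. Each replacement is accurate up to a factor in $[1,e^{2\pi L}]$, and the multiples do not depend on $s$. On $[-T,0]$, \eqref{eq:sandwich} replaces $c$ by $0$ up to a factor in $[e^{-LNT},e^{LNT}]$. Finally, for $c=0$ the $e_k$ are nonzero multiples of the first $M$ unit vectors and $b(s)=(e^{-k^2(t+s)})_k$, so $D$ is a nonzero multiple of $D_0$. If $M=0$ and $t=0$, only the replacement on $[-T,0]$ is needed.
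\end{proof}

Thus the nonlinearity costs only a constant factor on windows of length $O(1/N)$, however long ago the window occurred.

\subsection{Bounds without the nonlinearity}

We next solve two extremal problems for exponential sums, with nodes confined to a short window.

\begin{lemma}\label{lem:exp}
Let $0<\eta\le1$, $2\le n\le N$ and $hN^3\ge1$. Let $\lambda_1,\dots,\lambda_n\ge\eta hN^2$ be distinct, put $\Lambda=\sum_k\lambda_k$ and $W=12+4\Lambda$, and let $\mathcal P$ be the real span of the sequences $(e^{-\lambda_ki})_{i\ge0}$. There is an integer $n_*$ with $Nh(n_*+1)\le C_\eta(1+hN^2)$ such that the following hold.
\begin{enumerate}
\item[(a)] There are integers $1\le n_1<\dots<n_n\le n_*$ and real numbers $g_j$ with $\sum_j|g_j|\le We^\Lambda$ such that $p(0)=\sum_jg_jp(n_j)$ for all $p\in\mathcal P$.
\item[(b)] If $e^\Lambda\ge2W$, there is $p\in\mathcal P$ with $p(0)=1$ and $\sum_{i\ge1}|p(i)|\le4We^{-\Lambda}$ that has $n-1$ zeros in $\{1,\dots,n_*\}$.
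\end{enumerate}
\end{lemma}

\begin{proof}
Put $\sigma=\eta hN^2$, $\rho=e^{\sigma/2}$ and $n_*=\lceil A(N+1/(hN))\rceil$ with $A\ge1$. Then $n_*\le3AN^2$ and $\sigma(n_*-n)\ge A\eta N$. For $A$ large in terms of $\eta$, we get
\begin{equation}\label{eq:nstar}
2n_*3^n\rho^{n-n_*}\le1,\qquad n_*\ge1+2/\sigma\ge(1-\rho^{-1})^{-1}.
\end{equation}
Let $\zeta_k=e^{-\lambda_k}$ and $\Theta(z)=\prod_k(\zeta_k-z)/(1-\zeta_kz)$.

\emph{Localization.} For $p\in\mathcal P$, let $\hat p$ be the rational function $\sum_{i\ge0}p(i)z^i$. The quotient $\hat p/\Theta$ is holomorphic for $|z|\ge1$, including at infinity. By the maximum principle, $|\hat p|\le|\Theta|\,\|p\|_{\ell^1}$ there. On $|z|=\rho$, each factor of $\Theta$ has modulus at most $(\rho-\zeta_k)/(1-\zeta_k\rho)\le3\rho$, since $\zeta_k\le\rho^{-2}$. Cauchy's estimate and \eqref{eq:nstar} yield
\[
|p(i)|\le\frac{\rho^{n_*-i}}{2n_*}\|p\|_{\ell^1}.
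\]
Hence the indices $i\ge n_*$ carry at most half of the $\ell^1$ norm, and on them $|p(i)|\le\max_{l<n_*}|p(l)|$. Applied to $p(\cdot+1)$, this gives
\begin{equation}\label{eq:loc}
\sum_{i\ge1}|p(i)|\le2\sum_{i=1}^{n_*}|p(i)|,\qquad \sup_{i\ge1}|p(i)|=\max_{1\le i\le n_*}|p(i)|.
\end{equation}

\emph{Test functions.} Let $\varphi^\pm=(1-z)^2\Theta^{\pm1}$, with Fourier coefficients $\varphi_i^\pm$ on the unit circle. There, $|\varphi^\pm|\le4$ and
\[
|(\varphi^\pm)'|\le4+\sum_k\frac{|1-z|^2(1-\zeta_k^2)}{|1-\zeta_kz|^2}\le4+4\sum_k\frac{1-\zeta_k}{1+\zeta_k}\le4+2\Lambda .
\]
By Cauchy--Schwarz and Parseval, $\sum_i|\varphi^\pm_i|\le4+\frac{\pi}{\sqrt3}(4+2\Lambda)\le W$.

(a) Since $\varphi^+(\zeta_k)=0$, we have $\sum_{i\ge0}\varphi_i^+p(i)=0$ on $\mathcal P$. Together with $\varphi_0^+=e^{-\Lambda}$ and \eqref{eq:loc}, this gives $|p(0)|\le We^\Lambda\max_{1\le i\le n_*}|p(i)|$. By Hahn--Banach, evaluation at $0$ is a combination of the evaluations at $1,\dots,n_*$ with coefficients of $\ell^1$ norm at most $We^\Lambda$. Among the representations of least norm, one with smallest support uses linearly independent evaluations, and hence at most $n$ of them.

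(b) Define $p\in\mathcal P$ by $p(i)=\sum_k\operatorname{Res}_{z=\zeta_k}\varphi^-(z)z^{i-1}$. The residue theorem gives $p(i)=\varphi^-_{-i}$ for $i\ge1$ and $p(0)=\varphi_0^--e^\Lambda$. Hence the minimum of $\sum_{i=1}^{n_*}|p(i)|$ over $p\in\mathcal P$ with $p(0)=1$ is at most $2We^{-\Lambda}$. Take a minimizer $p$ with the most zeros in $\{1,\dots,n_*\}$. If there were fewer than $n-1$, some nonzero $\tilde p\in\mathcal P$ would vanish at them and at $0$. Along $p+v\tilde p$, the objective would be affine, and hence constant, until a further zero appears. This contradicts the choice of $p$. The claim now follows from \eqref{eq:loc}.
\end{proof}

\subsection{Exact models above the threshold}

While two solutions have the same input, we can use the classical cone inequality, see \cite{Z}. Let $\Pi_q$ be the orthogonal projection onto the modes $k<q$.

\begin{lemma}\label{lem:cone}
Let $w_t=w_{xx}+cw$ with Neumann conditions and $|c|\le L\le q-\frac12$. With $\mu=\frac12(q^2+(q-1)^2)$, the function $e^{2\mu t}\big(\|w-\Pi_qw\|^2-\|\Pi_qw\|^2\big)$ is nonincreasing.
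\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the expression in parentheses. Testing the equation with $w-2\Pi_qw$ gives $\frac12\mathcal Q'+\mu\mathcal Q\le(L-q+\frac12)\|w\|^2\le0$.
\end{proof}

From now on, $0<\eps\le\frac14$, and $C_\eps$ denotes a sufficiently large constant depending only on $\eps$ and $L$.

\begin{theorem}\label{thm:upper}
If $N\ge C_\eps$ and $(\frac13-\eps)hN^3\ge\log m+C_\eps$, then $f_q$ is the observable of an exact surrogate model for $q=N+\lceil L\rceil+1$.
\end{theorem}

\begin{proof}
It suffices to prove that $\|y-\tilde y\|\le C\|\Pi_q(y-\tilde y)\|$ on $\A$. Indeed, the maps $\Phi_{u^j}$ are Lipschitz on $\A$ by \eqref{eq:diff}. Kirszbraun's theorem then extends $G=(f_q|_\A)^{-1}$ and $f_q\circ\Phi_{u^j}\circ G$ from $f_q(\A)$ to $\R^q$.

Choose bounded histories for two points of $\A$, and let $w$ be their difference. If the inputs agree on $(0,t)$, Lemma~\ref{lem:cone} gives
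\begin{equation}\label{eq:cone}
\|w(t)\|^2\le2\|\Pi_qw(t)\|^2+e^{-2(N+L)^2t}\|w(0)\|^2 .
\end{equation}
If they agree throughout the past, we move the initial time to $-\infty$ and are done. Otherwise, shift time so that the last disagreement occurs on $(-h,0)$ and the present time is $t\ge0$. Since $\|w(0)\|$ is uniformly bounded, it remains to prove
\begin{equation}\label{eq:goal}
|f_N(w(t))|\ge C^{-1}e^{-(N+L)^2t}.
\end{equation}
In this proof, $C$ may depend on $F,\eps,m,h,N$, but not on the histories, on $t$, or on the time $\tau$ below.

\emph{Step 1: A functional that detects the last disagreement.} Let $M=\lceil\eps N\rceil$ and $\lambda_k=h(k^2-2LN)$ for $M\le k<N$. For large $N$, we have $\lambda_k\ge\frac12\eps^2hN^2$ and $(\frac13-\frac\eps4)hN^3\le\Lambda\le hN^3$. As $hN^3$ is large, Lemma~\ref{lem:exp}(b) provides $p$ with zeros $n_1,\dots,n_{n-1}$. Put $T=(n_*+1)h$, let $\tau\ge T$ be a multiple of $h$, and define
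\[
\beta_i=\int_{ih}^{(i+1)h}b(s)\,ds,\qquad
\ell(z)=\det(z,\beta_{n_1},\dots,\beta_{n_{n-1}},e_0,\dots,e_{M-1}).
\]
Integrate $D_0$ over the steps with indices $i,n_1,\dots,n_{n-1}$. As a function of $i$, the result is a nontrivial combination of the $e^{-hk^2i}$, $M\le k<N$, that vanishes at the $n_j$. It is therefore a multiple of $p(i)e^{-2LNhi}$. Moreover, $D_0$ has constant sign on a product of distinct open steps. Lemma~\ref{lem:comp}, with window length $\max(T,(i+1)h)\le T+ih$, thus gives
\[
|\ell(\beta_i)|\le K_T|p(i)|\,|\ell(\beta_0)|,\qquad 1\le i<\tau/h.
\]
We have $\log K_T=O_{\eps,L}(1+hN^2)$ and $W\le12+4hN^3$. For $C_\eps$ large, the hypotheses therefore imply $4K_TWe^{-\Lambda}\le1/(2m)$.

Let $a_i$ be the input difference on $(-(i+1)h,-ih)$, so that $|a_0|\ge2/m$ and $|a_i|\le2$. Duhamel's formula reads $f_N(w(t))=\sum_{i<\tau/h}a_i\beta_i+z_\tau$, where $z_\tau=f_N(S_c(t,-\tau)w(-\tau))$. Consequently,
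\begin{equation}\label{eq:detect}
|\ell(f_N(w(t)))|\ge\tfrac1m|\ell(\beta_0)|-|\ell(z_\tau)|.
\end{equation}

\emph{Step 2: Removing the remote past.} Let $\Gamma=\inf S_c^{(M)}(-T,-\tau)\Psi_M/\Psi_M$. By \eqref{eq:sandwich}, $\Gamma\ge e^{-(\Sigma_M+ML)\tau}$. We claim that
\begin{align*}
|\ell(\beta_0)|&\ge C^{-1}\Gamma e^{-(\Sigma_N+NL)t},\\
|\ell(z)|&\le C\Gamma e^{-(\Sigma_{N-1}-NL)t}|z|\qquad\text{for all }z\in\R^N,\\
|\ell(z_\tau)|&\le C(t)\,e^{-(\Sigma_{M+1}-(M+1)L)\tau}.
\end{align*}
The first estimate follows from \eqref{eq:product} by applying \eqref{eq:sandwich} on $[-T,t]$. For the second, consider the $N-1$ solutions whose Fourier coefficients form the fixed columns of $\ell$. By Lemma~\ref{lem:harnack}, their exterior product has norm at most $C\Gamma$ at time $0$, and \eqref{eq:norm} propagates this bound to time $t$. For the third, apply \eqref{eq:norm} to $w(-\tau)\wedge\Psi_M$ and note that the $\beta_{n_j}$ do not depend on $\tau$.

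For large $N$, we have $\Sigma_{M+1}-\Sigma_M=M^2>(2M+1)L$. Hence $\ell(z_\tau)/\Gamma\to0$ as $\tau\to\infty$ with $t$ fixed. Dividing \eqref{eq:detect} by $\Gamma$ and passing to this limit gives $|f_N(w(t))|\ge C^{-1}e^{-((N-1)^2+2NL)t}$, which implies \eqref{eq:goal}.
\end{proof}

\subsection{Positive volume below the threshold}

For the lower bound, we round a continuous-valued input backwards in time and cancel each rounding error exactly by changing earlier inputs.

To include small $m$, we group the steps into blocks of length $H=Bh$, where $B\in\mathbb N$. The input on a block is described by one parameter $\theta\in[-1,1]$: on step $l=1,\dots,B$, it equals $B(\theta+1)-2l+1$, clipped to $[-1,1]$. This input is nondecreasing in $\theta$ and has mean $\theta$. It is quantized if
\[
\theta\in-1+2\delta\mathbb Z,\qquad \delta=\frac1{B(m-1)}.
\]

We now take $M=0$. Given integers $0=n_0<n_1<\dots<n_N$, consider absolutely continuous probability measures $\mu_j$ on $(n_jH,(n_j+1)H)$. If $B=1$, only the uniform measures are admitted. Let $d_j$ be the integral of $D_0$ against the product of all $\mu_k$ with $k\ne j$.

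\begin{lemma}\label{lem:round}
Let $N\ge2$ and $T=(n_N+1)H$. Suppose that $|d_j|\le\kappa_j|d_0|$ for $j=1,\dots,N$ and all admitted measures, and that $\delta(1+K_T\sum_j\kappa_j)\le\frac14$. Then $f_N(\A)$ has positive Lebesgue measure.
\end{lemma}

\begin{proof}
Start \eqref{eq:pde} from $0$ at time $-JH$, with $J$ large. Use the parameter $\theta_i$ on $(-(i+1)H,-iH)$ for $0\le i<J$, and set $Z(\theta)=f_N(y(0))$. By \eqref{eq:diff} and the monotonicity of the block inputs,
\begin{equation}\label{eq:secant}
Z(\theta)-Z(\theta')=H\sum_i(\theta_i-\theta_i')\int f_N(S_c(0,-s)\delta_0)\,\nu_i(ds).
\end{equation}
Here $\nu_i$ is an absolutely continuous probability measure on $(iH,(i+1)H)$, which is uniform if $B=1$.

Suppose that $Z(\theta)=Z(\theta')$ and that $\theta,\theta'$ differ only in the coordinates $i+n_0,\dots,i+n_N$. Shift time by $iH$ and apply Lemma~\ref{lem:comp} with $t=iH$. Cramer's rule gives
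\begin{equation}\label{eq:cramer}
|\theta_{i+n_j}-\theta'_{i+n_j}|\le K_T\kappa_j|\theta_i-\theta_i'|,\qquad j=1,\dots,N.
\end{equation}
In particular, the continuous map from these $N+1$ coordinates to $(\theta_i,Z)$ is injective. By invariance of domain, it is open on $(-1,1)^{N+1}$.

Take any $\theta\in[-\frac14,\frac14]^J$. For $i=0,1,\dots,J-1-n_N$ in turn, move $\theta_i$ to a nearest point of $-1+2\delta\mathbb Z$, adjusting $\theta_{i+n_1},\dots,\theta_{i+n_N}$ so that $Z$ stays fixed. To see that this is possible, note that each coordinate has the form $i+n_j$ at most once for each $j$. By \eqref{eq:cramer}, its total change never exceeds $\delta(1+K_T\sum_j\kappa_j)\le\frac14$. Thus every adjustment that exists lies in $[-\frac12,\frac12]^J$. On the segment traversed by $\theta_i$, the values that admit an adjustment therefore form an open set. This set is also nonempty and, by compactness, closed. Hence it is the whole segment.

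A rounded coordinate is never changed again, so the final input is quantized on the most recent $J-n_N$ blocks. By Lemma~\ref{lem:abs}, the set $Z([-\frac14,\frac14]^J)$ lies in a neighborhood of $f_N(\A)$ whose radius tends to zero as $J\to\infty$.

Finally, vary only $\theta_0,\theta_2,\dots,\theta_{2N-2}$. The corresponding closed blocks are disjoint, so $|D_0|$ is bounded below on their product. By the last assertion of Lemma~\ref{lem:comp}, the matrix in \eqref{eq:secant} has determinant bounded away from zero. Its entries are bounded, and both bounds are independent of $J$. On this $N$-dimensional cube, we thus have $|\theta-\theta'|\le C|Z(\theta)-Z(\theta')|$, so the measure of its image is bounded below independently of $J$. Since $f_N(\A)$ is compact, the same bound holds for its measure.
\end{proof}

\begin{theorem}\label{thm:lower}
There is $c_0>0$, depending only on $L$, such that $f_N(\A)$ has positive Lebesgue measure, and hence $\dim_H\A\ge N$, in each of the following cases:
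\begin{enumerate}
\item[(a)] $N\ge C_\eps$, $hN^3\ge1$ and $(\frac13+\eps)hN^3\le\log m-C_\eps$;
\item[(b)] $N\ge2$ and $hN^3\le c_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $B=1$ and $\sigma=\frac\eps2hN^2$. Apply Lemma~\ref{lem:exp}(a) to $\lambda_k=hk^2+\sigma$, $0\le k<N$, for which $\Lambda\le(\frac13+\frac\eps2)hN^3$. We obtain
\[
1=\sum_{j=1}^N\big(g_je^{-\sigma n_j}\big)e^{-hk^2n_j},\qquad 0\le k<N.
\]
Averaging over uniform measures only rescales the rows of $D_0$. Cramer's rule therefore gives $|d_j/d_0|=|g_j|e^{-\sigma n_j}$, so we can take $\sum_j\kappa_j\le We^\Lambda$. Since $\log K_T=O_{\eps,L}(1+hN^2)$, the hypotheses imply $4(1+K_TWe^\Lambda)\le m-1$. Lemma~\ref{lem:round} applies.

(b) Suppose for now that $HN^3\le\frac16$. As in \cite{G03}, we use quadratically spaced nodes, namely $n_{j+1}=2(j^2+1)$ for $0\le j<N$. The Harish-Chandra--Itzykson--Zuber formula \cite{IZ} states that
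\[
|D_0(s)|=C_N\prod_{i<j}|s_i-s_j|\int_{\mathrm U(N)}\exp\Big(-\sum_{k,j}k^2s_j|Q_{kj}|^2\Big)\,dQ,
\]
with Haar measure $dQ$ and a constant $C_N>0$. Decreasing one node by $v$ multiplies the integral by at most $e^{N^2v}$. On block $n_{j+1}$, we have $j^2+1\le s/(2H)\le j^2+\frac32$. Moving that node to block $0$ shows that we can take
\[
\kappa_{j+1}=e^{3HN^2(j^2+1)}\prod_{0\le k<N,\ k\ne j}\frac{k^2+3/2}{|k^2-j^2|-1/2}.
\]
Put $d=N-1$. With absolute constants $C$, the product of the numerators is at most $C(d!)^2/(j^2+1)$. Omitting the terms $-1/2$ costs a bounded factor, since $|k^2-j^2|\ge(k-j)^2$. Moreover,
\[
\prod_{k\ne j}|k^2-j^2|\ge\tfrac12(d-j)!\,(d+j)!,\qquad
\frac{(d!)^2}{(d-j)!\,(d+j)!}=\prod_{l=1}^j\Big(1-\frac j{d+l}\Big)\le e^{-j^2/(2N)}.
\]
As $3HN^2\le1/(2N)$, we get $\kappa_{j+1}\le C/(j^2+1)$. Also $T\le2HN^2$, so $K_T\le e^{(4\pi+1)L}$. The hypothesis of Lemma~\ref{lem:round} therefore holds for all $m\ge2$ once $B$ is large in terms of $L$. Fix such a $B$ and put $c_0=1/(6B)$.
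\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:upper} gives, for all $m$ and $h$,
\[
q^*\le\Big(\frac{\log m+C_\eps}{(1/3-\eps)h}\Big)^{1/3}+C_\eps+L+3 .
\]
If $m$ and $\varrho$ are large in terms of $\eps$ and $L$, Theorem~\ref{thm:lower}(a) gives
\[
\dim_H\A\ge\Big(\frac{\log m-C_\eps}{(1/3+\eps)h}\Big)^{1/3}-1 .
\]
Since $\eps$ is arbitrary and $\dim_H\A\le q^*$, the asymptotic formula follows. With $\eps=\frac14$, the first estimate gives the uniform upper bound, and the second gives the uniform lower bound for $m\ge m_0(L)$. For $m<m_0(L)$, use Theorem~\ref{thm:lower}(b) with $N=\lfloor(c_0/h)^{1/3}\rfloor$.
\end{proof}

\section{Example: the Burgers equation}\label{sec:burgers}

The existence of exact models is not tied to boundary control. One of the test problems in \cite{PB} is
\[
y_t=\nu y_{xx}-yy_x+\sum_{k=1}^5u_k(t)\chi_k(x),\qquad y(t,0)=y(t,1)=0,
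\]
where $\nu>0$ and $\chi_k$ is the indicator function of $(\frac{k-1}5,\frac k5]$. Let $V\subset\R^5$ be any finite set, and define $\A$ as before. By the usual energy estimates and parabolic regularity \cite{He}, $\A$ is compact and the solutions defining it are uniformly bounded in $C^1[0,1]$.

\begin{theorem}
For every $h>0$, this system has an exact surrogate model whose observable consists of finitely many sine coefficients.
\end{theorem}

\begin{proof}
At the end of a step, $y_t\in H_0^1$. Hence $\nu y_{xx}+\sum_ku_k\chi_k$ is continuous and vanishes at $x=0$. The state therefore determines the last input, so the compact sets $\Phi_{u^j}(\A)$ are pairwise disjoint.

Let $w$ be the difference and $\bar y$ the mean of two histories. We remove the advection term by an exponential weight, as is done for instance in \cite{KoZ}. Put $\phi=\frac1{2\nu}\int_0^x\bar y$ and $v=e^{-\phi}w$. While the inputs agree,
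\[
v_t=\nu v_{xx}-\Big(\phi_t+\frac{\bar y_x}2+\frac{\bar y^2}{4\nu}\Big)v .
\]
The potential is uniformly bounded, as one sees by integrating the Burgers equation in $x$. Thus the proof of Lemma~\ref{lem:cone} applies to the sine projections $\Pi_N$ for all large $N$.

At the end of the last step with different inputs, $v$ lies in a fixed compact subset of $L^2\setminus\{0\}$. For one large $N$, we therefore have $\|v-\Pi_Nv\|\le\|\Pi_Nv\|$ at that time, and the cone inequality preserves this. If the inputs never differ, the same bound follows by starting at time $-\infty$. Consequently, $\|w\|\le C\|\Pi_N(e^{-\phi}w)\|$ for all differences of points of $\A$. The functions $e^{-\phi}\sin(k\pi x)$, $k\le N$, range over a compact subset of $L^2$. For large $q$, the right-hand side is thus at most $C'\|\Pi_qw\|+\frac12\|w\|$. We conclude as in Theorem~\ref{thm:upper}.
\end{proof}

\section{Discussion of the consequences and limitations}

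\paragraph{Consequences:}
For \eqref{eq:pde}, there are three regimes. On the attractor of one autonomous system, $\lceil L\rceil+1$ coordinates suffice by Lemma~\ref{lem:cone}. Under quantized switching, the required number is of order $\varrho^{1/3}$. With inputs from the whole interval, no finite number suffices by Remark~\ref{rem:cont}. Quantization thus does preserve finite dimensionality, but the order of an exact model cannot be read off from the attractors of the autonomous systems. The theorem also compares the two ways of refining the input. For large $m$, halving $\Delta t$ costs asymptotically as many coordinates as squaring the number of levels.

\paragraph{Limitations:}
The models are exact on $\A$, which other trajectories only approach. Their Lipschitz constants depend on $m$ and $\Delta t$. We have not estimated this dependence, nor the amount of data needed to learn a model. The relaxed Problem (IV) of \cite{PB} is not covered, since convex combinations may leave $f(\A)$. The cube-root law uses positivity properties of scalar equations in one dimension with a single boundary input, and for the Burgers example we prove existence only. For fixed $m$ and $\Delta t\to0$, the order is determined but the leading constant remains open.

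\section{Conclusion}

For the equations studied here, a finite control set restores exact finite-dimensional reduction under arbitrary switching. For boundary-controlled reaction--diffusion equations, the number of coordinates grows like the cube root of the information rate of the input, whatever the nonlinearity. Fourier coefficients attain this order, and they attain the optimal constant as the number of input levels grows.

\begin{thebibliography}{99}\footnotesize
\bibitem{PB} S.~Peitz and K.~Bieker. On the universal transformation of data-driven models to control systems. arXiv:2102.04722.
\bibitem{FST} C.~Foias, G.~R.~Sell, and R.~Temam. Inertial manifolds for nonlinear evolutionary equations. \emph{J. Differential Equations} 73, 1988.
\bibitem{Z} S.~Zelik. Inertial manifolds and finite-dimensional reduction for dissipative PDEs. arXiv:1303.4457.
\bibitem{Ku} I.~Kukavica. Inertial manifolds for second-order parabolic equations in one space dimension. arXiv:2611.39185.
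\bibitem{KZ} L.~Kapitanski and S.~\v{Z}ivanovi\'c. Dynamics with choice. arXiv:0711.1905.
\bibitem{CV} V.~V.~Chepyzhov and M.~I.~Vishik. \emph{Attractors for Equations of Mathematical Physics}. AMS, 2002.
\bibitem{MCL} R.~de Oliveira Moura, A.~N.~de Carvalho, and J.~A.~Langa. Finite fractal dimension of uniform attractors for non-autonomous dynamical systems with infinite dimensional symbol space. arXiv:2405.17367.
\bibitem{EKZ} A.~Eden, V.~Kalantarov, and S.~Zelik. Counterexamples to the regularity of Ma\~n\'e projections and global attractors. arXiv:1108.0217.
\bibitem{HS} K.~G.~Hare and N.~Sidorov. Multidimensional self-affine sets: non-empty interior and the set of uniqueness. arXiv:1506.08714.
\bibitem{RR} A.~Rapaport and H.~Ren. Dimension of Bernoulli convolutions in $\R^d$. arXiv:2406.05495.
\bibitem{KM} S.~Karlin and J.~McGregor. Coincidence probabilities. \emph{Pacific J. Math.} 9, 1959.
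\bibitem{Ne} D.~J.~Newman. Derivative bounds for M\"untz polynomials. \emph{J. Approx. Theory} 18, 1976.
\bibitem{G03} C.~S.~G\"unt\"urk. One-bit sigma-delta quantization with exponential accuracy. \emph{Comm. Pure Appl. Math.} 56, 2003.
\bibitem{G08} C.~S.~G\"unt\"urk. Simultaneous and hybrid beta-encodings. In \emph{42nd Conference on Information Sciences and Systems}, 743--748, 2008.
\bibitem{Ta} H.~Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Math. J.} 9, 1979.
\bibitem{IZ} C.~Itzykson and J.-B.~Zuber. The planar approximation. II. \emph{J. Math. Phys.} 21, 1980.
\bibitem{He} D.~Henry. \emph{Geometric Theory of Semilinear Parabolic Equations}. Springer, 1981.
\bibitem{KoZ} A.~Kostianko and S.~Zelik. Inertial manifolds for 1D reaction-diffusion-advection systems. Part I: Dirichlet and Neumann boundary conditions. arXiv:1602.00301.
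\end{thebibliography}

\end{document}
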